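# A Direct Proof of the Subdifferential Characterization of Robust Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ, Jeyakumar and Li proved that a feasible conical program with uncertain constraints satisfies their robust basic subdifferential condition if and only if robust duality holds for every linear perturbation of the objective whose minimum is attained. We obtain both implications at once by reading off the equality case in two chains of inequalities. The proof uses only the definition of a subgradient and the sign of the Lagrange term, and it needs no perturbation function, conjugate or convexity. We also give direct proofs of their characterization of the robust basic constraint qualification and of their application to best approximation. The latter is proved in any Hilbert space, for finitely many linear inequalities with nonempty, convex, weakly compact uncertainty sets and a Slater point.

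**Keywords.** Robust duality, subdifferential conditions, complementary slackness, uncertain conical programs, best approximation.

## 1 Introduction

Let $X$ and $Y$ be real Hausdorff locally convex spaces, $S\subseteq X$ a set, $C\subseteq Y$ a nonempty convex cone with dual cone $C^*$, and $f:X\to\mathbb R\cup\{+\infty\}$ a proper function. Given maps $g_u:X\to Y$ indexed by a nonempty uncertainty set $\mathcal U$, the robust primal problem is

$$(RP)\qquad \inf_{x\in A}f(x),\qquad A:=\{x\in S: g_u(x)\in -C\ \ \forall u\in\mathcal U\},$$

and its optimistic dual is

$$(ODP)\qquad \sup_{(u,y^*)\in\mathcal U\times C^*}\ \inf_{x\in S}\{f(x)+\langle y^*,g_u(x)\rangle\}.$$

When $(RP)$ has a solution, *robust duality* means that $(ODP)$ has a solution and the same value. This is the "primal worst equals dual best" relation of Beck and Ben-Tal [1]; see also [9].

For example, take $f=\frac12\|\cdot\|^2$ on $S=\mathbb R^2$, $C=\mathbb R_+$ and $g_u(x)=1-ux_1-(1-u)x_2$. Both $\mathcal U=\{0,1\}$ and $\mathcal U=[0,1]$ give the feasible set $[1,\infty)^2$ and the primal value $1$. The dual value is $\frac12$ in the first case and $1$ in the second. So robust duality depends on how the feasible set is described.

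Boţ, Jeyakumar and Li [4, Theorem 3] characterized robust duality under linear perturbations by a subdifferential condition, $(RBSC)$. Their result extends the case without uncertainty treated in [2, 3]. To prove sufficiency, they introduce perturbation functions $\Phi_u$, compute their conjugates, identify the projections of their subdifferentials by a double inclusion, and apply a conjugate form of weak duality. Necessity has a separate, direct proof.

Dinh, Goberna, López and Volle [7, Theorem 8.2] later proved a pointwise version for general perturbation functions, without convexity. Their proof also uses conjugates, and it invokes their description of strong robust duality by sets of $\varepsilon$-minimizers [7, Theorem 4.1]. A related argument for robust sums, based on the Young–Fenchel inequality, appears in [8, Theorem 4.1 and Corollary 4.3].

The aim of this note is to prove the theorem of [4] without these constructions. We compare a dual value with the objective value at a feasible point in two ways. Equality in one comparison is robust duality, and equality in the other is the multiplier rule in $(RBSC)$. Since the comparisons have the same endpoints, one argument gives both implications.

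The comparison is the classical one behind complementary slackness and the saddle-point theorem ([12, Theorem 28.3], [5, Section 5.5.2]), and one direction of it occurs in the necessity proof of [4]. Our contribution is to show that it suffices for the entire theorem. We claim no novelty for the theorem itself or for its validity without convexity.

Section 2 fixes notation and records weak duality. Section 3 proves the main theorem and the characterization of the constraint qualification. Section 4 treats best approximation. No result of the papers above is used in the proofs.

## 2 Preliminaries: Subgradients and Weak Duality

We write $X^*$ and $Y^*$ for the topological duals, $C^*=\{y^*\in Y^*:\langle y^*,y\rangle\ge0\ \forall y\in C\}$, and $(y^*g_u)(x)=\langle y^*,g_u(x)\rangle$. The indicator $\delta_D$ of a set $D$ equals $0$ on $D$ and $+\infty$ elsewhere. The symbols $\min$ and $\max$ indicate attainment.

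If $h:X\to\mathbb R\cup\{+\infty\}$ is finite at $x$, the definition of the subdifferential reads

$$-x^*\in\partial h(x)\iff \inf_{z\in X}\{h(z)+\langle x^*,z\rangle\}=h(x)+\langle x^*,x\rangle. \tag{1}$$

The normal cone to $A$ at $x\in A$ is $N_A(x)=\partial\delta_A(x)$.

Throughout Sections 2 and 3 we assume, as in [4], that $\operatorname{dom}f\cap A\ne\emptyset$. We do not assume that $f$, $S$ or the maps $g_u$ are convex. For $x^*\in X^*$ and $(u,y^*)\in\mathcal U\times C^*$, put

$$p(x^*)=\inf_{z\in A}\{f(z)+\langle x^*,z\rangle\},\qquad d_{u,y^*}(x^*)=\inf_{z\in S}\{f(z)+\langle x^*,z\rangle+(y^*g_u)(z)\}.$$

Since $A\subseteq S$ and $y^*g_u\le0$ on $A$, we have weak duality:

$$d_{u,y^*}(x^*)\le p(x^*). \tag{2}$$

## 3 A Subdifferential Condition Characterizing Robust Duality

For $x\in\operatorname{dom}f\cap A$, let

$$M(x):=\bigcup_{\substack{u\in\mathcal U,\ y^*\in C^*\\ (y^*g_u)(x)=0}}\partial\big(f+(y^*g_u)+\delta_S\big)(x).$$

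The *robust basic subdifferential condition* of [4] is

$$(RBSC)\qquad \partial(f+\delta_A)(x)=M(x)\quad\forall x\in\operatorname{dom}f\cap A.$$

**Theorem 1** ([4, Theorem 3]). *Let $f$ be proper with $\operatorname{dom}f\cap A\neq\emptyset$. The following are equivalent:*

*(i) $(RBSC)$ holds.*

*(ii) Whenever $x^*\in X^*$ and $f+\langle x^*,\cdot\rangle$ attains its minimum over $A$,*

$$\min_{x\in A}\{f(x)+\langle x^*,x\rangle\}=\max_{(u,y^*)\in\mathcal U\times C^*}\ \inf_{x\in S}\{f(x)+\langle x^*,x\rangle+\langle y^*,g_u(x)\rangle\}.$$

**Proof.** Fix $x\in\operatorname{dom}f\cap A$ and $x^*\in X^*$, and put $v=f(x)+\langle x^*,x\rangle$. For every $(u,y^*)\in\mathcal U\times C^*$, inequality (2) and evaluation at $z=x$ give

$$d_{u,y^*}(x^*)\ \le\ v+(y^*g_u)(x)\ \le\ v,\qquad\qquad d_{u,y^*}(x^*)\ \le\ p(x^*)\ \le\ v. \tag{3}$$

The two chains have the same endpoints, so one consists of equalities exactly when the other does. By (1), the equalities in the first chain say that $-x^*\in\partial(f+(y^*g_u)+\delta_S)(x)$ and $(y^*g_u)(x)=0$. Those in the second say that $d_{u,y^*}(x^*)=p(x^*)$ and $-x^*\in\partial(f+\delta_A)(x)$. Hence

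$$-x^*\in M(x)\iff -x^*\in\partial(f+\delta_A)(x)\ \text{ and }\ d_{u,y^*}(x^*)=p(x^*)\text{ for some }(u,y^*). \tag{4}$$

Thus $(RBSC)$ holds if and only if some $d_{u,y^*}(x^*)$ equals $p(x^*)$ whenever the infimum $p(x^*)$ is attained at a point of $\operatorname{dom}f\cap A$. Every minimizer over $A$ lies in $\operatorname{dom}f$, so by (2) this is (ii). ∎

The choice $x^*=0$ gives the sufficiency theorem of [4].

**Corollary 2** ([4, Theorem 2]). *If $\operatorname{dom}f\cap A\ne\emptyset$, $(RBSC)$ holds and $(RP)$ has a solution, then robust duality holds.* ∎

**Remark 1.** The proof does not depend on the conical form of the constraints. In the setting of [7], take functions $\Phi_u:X\times Y_u\to\mathbb R\cup\{+\infty\}$ and a point $x$ where $P=\sup_u\Phi_u(\cdot,0)$ is finite. For $x^*\in X^*$ and $y^*\in Y_u^*$, set

$$v=P(x)+\langle x^*,x\rangle,\quad p=\inf_X(P+x^*),\quad d=\inf_{z,y}\{\Phi_u(z,y)+\langle x^*,z\rangle-\langle y^*,y\rangle\}.$$

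The chains become $d\le\Phi_u(x,0)+\langle x^*,x\rangle\le v$ and $d\le p\le v$. Therefore $(-x^*,y^*)\in\partial\Phi_u(x,0)$ and $\Phi_u(x,0)=P(x)$ hold together if and only if $d=p$ and $-x^*\in\partial P(x)$.

For $f=0$, condition $(RBSC)$ becomes the *robust basic constraint qualification*

$$(RBCQ)\qquad N_A(x)=\bigcup_{\substack{u\in\mathcal U,\ y^*\in C^*\\ (y^*g_u)(x)=0}}\partial\big((y^*g_u)+\delta_S\big)(x)\quad\forall x\in A.$$

The next theorem concerns proper functions $f$ for which some $x^*\in X^*$ satisfies

$$\inf_A f=\inf_X(f-x^*)+\inf_A x^*. \tag{5}$$

In [4] this hypothesis is written as $(f+\delta_A)^*(0)=(f^*\Box\sigma_A)(0)$, with the infimal convolution exact at $0$. Here $f^*$ is the Fenchel conjugate and $\sigma_A=\delta_A^*$. The two forms agree: the left side of (5) is $-(f+\delta_A)^*(0)$, the right side is $-f^*(x^*)-\sigma_A(-x^*)$, and "$\ge$" holds in (5) for every $x^*$.

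**Theorem 3** ([4, Theorem 5]). *Let $A\neq\emptyset$. The following are equivalent:*

*(i) $(RBCQ)$ holds.*

*(ii) Robust duality holds for every objective $x^*\in X^*$ that attains its minimum over $A$.*

*(iii) Robust duality holds for every proper objective $f$ that attains its minimum over $A$ and satisfies (5) for some $x^*\in X^*$.*

**Proof.** "(i) ⇔ (ii)." This is Theorem 1 for the zero function.

"(iii) ⇒ (ii)." The objective $f=x^*$ satisfies (5).

"(ii) ⇒ (iii)." Let $\bar x$ minimize $f$ over $A$, and let $x^*$ satisfy (5). The left side of (5) exceeds $-\infty$ and neither term on the right is $+\infty$, so all three terms are finite. Since $\inf_X(f-x^*)\le f(\bar x)-\langle x^*,\bar x\rangle$, equation (5) shows that $\bar x$ also minimizes $x^*$ over $A$. By (ii), there is $(u,y^*)\in\mathcal U\times C^*$ with $x^*+(y^*g_u)\ge\inf_Ax^*$ on $S$. Adding $f-x^*\ge\inf_X(f-x^*)$ and using (5), we get $f+(y^*g_u)\ge f(\bar x)$ on $S$. Weak duality (2) completes the proof. ∎

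## 4 Best Approximation with Uncertain Constraints

Let $H$ be a real Hilbert space, identified with its dual. Given $\mathcal U_1,\dots,\mathcal U_m\subseteq H\times\mathbb R$, we minimize $\frac12\|x\|^2$ over

$$A=\{x\in H:\langle a_i,x\rangle\le\beta_i\ \ \forall(a_i,\beta_i)\in\mathcal U_i,\ i=1,\dots,m\}.$$

This is $(RP)$ with $S=X=H$, $C=\mathbb R^m_+$, $\mathcal U=\prod_i\mathcal U_i$ and $g_u(x)=(\langle a_i,x\rangle-\beta_i)_{i=1}^m$. For related work on robust best approximation, see [10].

In [4, Theorem 6], $(RBCQ)$ is verified for $H=L^2[0,1]$ and compact convex sets $\mathcal U_i$ under a Slater condition. That proof uses a minimax theorem, epigraph calculus and a closedness condition from [11]. We instead minimize one quadratic function over a cone. The device is familiar from least-squares proofs of Farkas' lemma, such as [6], and the Slater point plays its usual role of bounding the multipliers.

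**Theorem 4.** *Suppose that each $\mathcal U_i$ is nonempty, convex and weakly compact, and that some $x'\in H$ satisfies $\langle a_i,x'\rangle<\beta_i$ for all $(a_i,\beta_i)\in\mathcal U_i$ and all $i$. Then $(RBCQ)$ holds, and*

$$\min_{x\in A}\tfrac12\|x\|^2=\max_{\substack{(a_i,\beta_i)\in\mathcal U_i,\ \lambda_i\ge0\\ i=1,\dots,m}}\Big\{-\tfrac12\Big\|\sum_{i=1}^m\lambda_ia_i\Big\|^2-\sum_{i=1}^m\lambda_i\beta_i\Big\}. \tag{6}$$

**Proof.** The set

$$K=\Big\{\sum_{i=1}^m\lambda_i(a_i,\beta_i):\lambda_i\ge0,\ (a_i,\beta_i)\in\mathcal U_i\Big\}$$

is a convex cone, because each $\mathcal U_i$ is convex. Moreover, $A=\{z:\langle a,z\rangle\le\beta\ \forall(a,\beta)\in K\}$. Condition $(RBCQ)$ says that

$$N_A(x)=\{a:(a,\langle a,x\rangle)\in K\}\quad\forall x\in A.$$

The inclusion "$\supseteq$" follows from (4). For the converse, fix $x\in A$ and $x^*\in N_A(x)$, and define

$$\varphi(a,\beta)=\tfrac12\|a-x^*\|^2+\beta-\langle a,x\rangle.$$

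We first show that $\varphi$ attains its minimum on $K$. By weak compactness, there is $\varepsilon>0$ such that $\beta_i-\langle a_i,x'\rangle\ge\varepsilon$ on every $\mathcal U_i$. For $(a,\beta)=\sum_i\lambda_i(a_i,\beta_i)\in K$, it follows that

$$\varphi(a,\beta)\ge\varepsilon\sum_i\lambda_i+\tfrac12\|a-x^*\|^2+\langle a,x'-x\rangle\ge\varepsilon\sum_i\lambda_i+\langle x^*,x'-x\rangle-\tfrac12\|x'-x\|^2.$$

So for some $R>0$, all points with $\varphi\le\varphi(0,0)$ come from $\lambda\in[0,R]^m$. The image of $[0,R]^m\times\mathcal U$ in $K$ is weakly compact, and $\varphi$ is weakly lower semicontinuous. Hence $\varphi$ has a minimizer $(\bar a,\bar\beta)$ on $K$.

Put $r=x^*-\bar a$. The derivative of $\varphi$ at $(\bar a,\bar\beta)$ in the direction $(a,\beta)$ is $\beta-\langle a,x+r\rangle$. Since $K$ is a convex cone, this derivative is nonnegative for all $(a,\beta)\in K$ and vanishes for $(a,\beta)=(\bar a,\bar\beta)$. The first fact gives $x+r\in A$, hence $\langle x^*,r\rangle\le0$. The second gives $\bar\beta-\langle\bar a,x\rangle=\langle\bar a,r\rangle$. Therefore

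$$\|r\|^2+\big(\bar\beta-\langle\bar a,x\rangle\big)=\langle r+\bar a,r\rangle=\langle x^*,r\rangle\le0.$$

Both terms on the left are nonnegative, so both vanish. Thus $(x^*,\langle x^*,x\rangle)=(\bar a,\bar\beta)\in K$, which proves $(RBCQ)$.

Finally, the nonempty closed convex set $A$ has an element $\bar x$ of least norm, and $-\bar x\in N_A(\bar x)$. By $(RBCQ)$, we have $(-\bar x,-\|\bar x\|^2)\in K$. At this point, $-\frac12\|a\|^2-\beta$ equals $\frac12\|\bar x\|^2$. At any point $(a,\beta)\in K$,

$$-\tfrac12\|a\|^2-\beta\le-\tfrac12\|a\|^2-\langle a,\bar x\rangle\le\tfrac12\|\bar x\|^2.$$

This proves (6). ∎

## References

[1] A. Beck, A. Ben-Tal (2009): *Duality in robust optimization: primal worst equals dual best*, Operations Research Letters 37(1), 1–6.

[2] R.I. Boţ, S.-M. Grad (2010): *Lower semicontinuous type regularity conditions for subdifferential calculus*, Optimization Methods and Software 25(1), 37–48.

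[3] R.I. Boţ, S.-M. Grad, G. Wanka (2008): *On strong and total Lagrange duality for convex optimization problems*, Journal of Mathematical Analysis and Applications 337(2), 1315–1325.

[4] R.I. Boţ, V. Jeyakumar, G.Y. Li (2013): *Robust duality in parametric convex optimization*, Set-Valued and Variational Analysis 21, 177–189. Theorem numbers refer to the revised version of June 20, 2012.

[5] S. Boyd, L. Vandenberghe (2004): *Convex Optimization*, Cambridge University Press, Cambridge.

[6] A. Dax (1997): *An elementary proof of Farkas' lemma*, SIAM Review 39(3), 503–507.

[7] N. Dinh, M.A. Goberna, M.A. López, M. Volle (2018): *Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems*, arXiv:1803.04673.

[8] N. Dinh, M.A. Goberna, M. Volle (2019): *Primal-dual optimization conditions for the robust sum of functions with applications*, arXiv:1911.02552.

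[9] V. Jeyakumar, G. Li (2010): *Strong duality in robust convex programming: complete characterizations*, SIAM Journal on Optimization 20, 3384–3407.

[10] V. Jeyakumar, J.H. Wang, G. Li (2012): *Lagrange multiplier characterizations of robust best approximations under constraint data uncertainty*, Journal of Mathematical Analysis and Applications 393, 285–297.

[11] G.Y. Li, V. Jeyakumar, G.M. Lee (2011): *Robust conjugate duality for convex optimization under uncertainty with application to data classification*, Nonlinear Analysis: Theory, Methods & Applications 74(6), 2327–2341.

[12] R.T. Rockafellar (1970): *Convex Analysis*, Princeton University Press, Princeton.
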